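# ONLINE REINFORCEMENT LEARNING WITH LINEAR PLAN VALUES AND SPARSE STOCHASTIC TRANSITIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

When each transition has at most $K$ successors, a deterministic policy started from a given state is a $K$-ary decision tree, or *plan*. We study online reinforcement learning when plans, in place of Markov policies, have action values linear in known $d$-dimensional features. All-policy realizability leaves a sparse MDP with only $O(dK)$ consequential states per noninitial layer. Realizability of plans allows exponentially many, and it covers every POMDP whose belief state is an unknown linear function of the features. If all plans are linear and the learner observes which branch occurs, we obtain high-probability regret

$$\widetilde O\big(dH^2\sqrt{AKT}\big)$$

for $A$ actions, horizon $H$, and $T$ episodes. Linearity of the subtrees of optimal plans alone gives $\widetilde O(dAKH^2\sqrt T)$. In contrast to the all-policy setting, sparsity is statistically necessary: $\Omega(K)$ episodes are needed even when $d,H=O(\log K)$. The first algorithm runs in polynomial time for fixed $d$. Time polynomial in $d$ is impossible unless NP = RP.

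## 1 Introduction

A realizability assumption specifies which ways of behaving have values that the features can represent. The usual choices are one optimal Markov policy or all Markov policies. The first can require exponentially many samples (Weisz et al., 2022), while the second permits polynomial sample complexity (Weisz et al., 2023).

Anonymous (2027) combines all-policy linear realizability with $K$-sparse transitions and obtains a polynomial-time algorithm. Its support-cover lemma also shows how restrictive this combination is. In the exact case, all actions are equally good at all but $(2d-1)K$ reachable states of each noninitial layer. The reason is that a Markov policy can change its action at a single state, and the features must represent each such change.

Sparse branching offers a second description of behavior. Number the successors of every state–action pair from $1$ to $K$. A *plan* chooses each action from the branch numbers seen so far. From a fixed starting state, plans can reproduce every deterministic policy. Started elsewhere, however, a plan repeats the same decision tree, whereas a Markov policy reacts to the new states. This suggests a question: *is a sparse MDP learnable when its plans, instead of its policies, have linear values?*

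We show that it is. Three difficulties arise. The optimal action value is a maximum of linear functions, so it need not be linear. Bellman backups can be arbitrarily nonlinear in feature directions that no plan uses, and these directions are unknown. Finally, a plan has up to $K^{h-1}$ subtrees at layer $h$, each with its own coefficient, and most are never executed. Our algorithm therefore tests the relation between a coefficient and its children, using ellipsoids shared by all subtrees of a layer.

**Contributions.**

1. **Square-root regret without a small cover.** Bound (1) holds when all plans are linear. This class contains MDPs with $d=2$ for which all-policy realizability needs dimension $2^{H-2}$. It also contains POMDPs with linearly decodable beliefs, with no observability condition.
2. **Optimal plans suffice.** Bound (2) assumes linearity only for the subtrees of optimal plans. After states are hashed to labels, this assumption covers the exact model of Anonymous (2027).
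3. **A determinant bound for signed residuals.** Lemmas 5.3 and 5.4 give a rank-two ellipsoid update that retains all unbiased vectors in a finite family. It also bounds the total residual of any adaptively chosen sequence of accepted vectors.
4. **Complementary lower bounds.** Theorem C.1 shows that the exponent of $K$ in (1) cannot be reduced, even for POMDPs whose exact beliefs are shown to the learner. Proposition C.3 gives computational hardness.

## 2 Related work

**Linear realizability.** Table 1 lists the closest guarantees. Mhammedi (2025) gives an oracle-efficient algorithm under all-policy realizability, and Ke et al. (2026) give an efficient one for deterministic dynamics. All these earlier assumptions, as well as linear Bellman completeness (Zanette et al., 2020), make $Q^\star$ linear. Ours do not.

Table 1: Guarantees under exact realizability, without logarithmic factors. The last two rows assume observed branch labels.

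| Work | Linear values for | Transitions | Computation | Statistical guarantee |
|---|---|---|---|---|
| Weisz et al. (2022) | An optimal policy | Deterministic | Unrestricted | Exponential lower bound |
| Weisz et al. (2023) | All policies | General | Inefficient | PAC, independent of $K$ |
| Anonymous (2027) | All policies | $K$-sparse | Polynomial | Regret $dH^2\sqrt{A\min\{A,d\}KT}$ |
| This work | All plans | $K$-sparse | Polynomial for fixed $d$ | Regret $dH^2\sqrt{AKT}$ |
| This work | Subtrees of optimal plans | $K$-sparse | Inefficient | Regret $dAKH^2\sqrt T$ |

**Partial observability.** Plan values in a POMDP are linear in the belief (Smallwood & Sondik, 1973). Learning a POMDP can nevertheless require exponentially many episodes (Krishnamurthy et al., 2016). Positive results assume informative observations (Liu et al., 2022), or value link functions for a class of finite-memory policies (Uehara et al., 2022). The closest work is Lee et al. (2023), where latent states are revealed after each episode and the transition and emission models are estimated. We require no model for the evolution of the features. Their lower bound is also linear in the number of observations, but it concerns a final policy that cannot see the side information. Ours applies to a learner that always sees the exact belief.

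**Online learning tools.** We use global optimism as in Zanette et al. (2020). Writing a Bellman residual as an inner product with stacked coefficients follows the linear $Q^\star/V^\star$ analysis of Du et al. (2021), which has one true coefficient vector per layer. Shrinking an ellipsoid to exclude directions with nonlinear backups is an idea of Weisz et al. (2023). Weighting residuals by a function of the learner's own prediction comes from calibration (Foster & Vohra, 1998). Our concentration proof tracks a quadratic form in the manner of Dani et al. (2008). The novelty test is a one-matrix version of the test in Anonymous (2027).

## 3 Problem formulation and main result

**States, actions, and labels.** Let $A,d,K\ge1$ and $H\ge2$ be integers. The state layers $\mathcal S_1,\dots,\mathcal S_H$ are standard Borel, $\mathcal S_{H+1}=\{\perp\}$, and the action set is $[A]$. At a pair $x=(s,a)$ in layer $h$, a fixed unknown kernel draws

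$$(R_h,O_h,S_{h+1})\in[0,1]\times[K]\times\mathcal S_{h+1}.$$

We call $O_h$ the *label*. The learner observes all three variables. At each visited state it can evaluate features $\phi_h(s,a)\in\mathbb R^d$ for every action, with $\|\phi_h\|_2\le1$ and $\phi_{H+1}=0$. Initial states are arbitrary and may depend on earlier episodes.

The labels are *separating* if $(x,O_h)$ determines $S_{h+1}$. An MDP with separating labels is a $K$-sparse MDP with numbered successors. Our upper bounds also hold for nonseparating labels.

**Plans and regret.** Put $\Sigma_{H+1}=\{\varnothing\}$ and $\Sigma_h=([A]\times\Sigma_{h+1})^K$. A plan $\sigma=((a_o,\sigma_o))_{o\in[K]}\in\Sigma_h$ responds to label $o$ by playing $a_o$ and continuing with the *subplan* $\sigma_o$. Its action value is

$$Q_h^\sigma(x)=\mathbb E\big[R_h+Q_{h+1}^{\sigma_{O_h}}(S_{h+1},a_{O_h})\,\big|\,x\big],\qquad Q_{H+1}^\varnothing=0.$$

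Define

$$V^\star(s)=\max_{a\in[A],\,\sigma\in\Sigma_1}Q_1^\sigma(s,a),\qquad \mathrm{Reg}_T=\sum_{t=1}^T\Big(V^\star(S_1^{(t)})-\sum_{h=1}^HR_h^{(t)}\Big).$$

With separating labels, an optimal Markov policy unrolls into a plan from each initial state. In that case $V^\star$ is the usual optimal value.

Fix known $B>0$ and $\kappa\ge0$. Call $\sigma\in\Sigma_h$ *linear* if some $\theta\in\mathbb R^d$ satisfies

$$\sup_{x\in\mathcal S_h\times[A]}|Q_h^\sigma(x)-\phi_h(x)^\top\theta|\le\kappa,\qquad\|\theta\|_2\le B.$$

**Assumption 3.1 (All-plan realizability).** *Every plan at every layer is linear.*

**Assumption 3.2 (Optimal-plan realizability).** *There are unknown sets $\mathcal P_h\subseteq\Sigma_h$ of linear plans such that every subplan of a member of $\mathcal P_h$ lies in $\mathcal P_{h+1}$. For each $s\in\mathcal S_1$, the maximum defining $V^\star(s)$ is attained by a plan in $\mathcal P_1$.*

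Assumption 3.1 implies Assumption 3.2.

**Theorem 3.3 (Regret).** *Let $T\ge1$ and $\delta\in(0,1)$. Under Assumption 3.1, Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$\mathrm{Reg}_T\le\widetilde O\big(dH^2\sqrt{AKT}+dHAK\kappa T\big).\tag{1}$$

*It uses $AH(dK(B+2)T)^{O(d)}$ real-arithmetic operations. Under Assumption 3.2, the variant in Section 4.3 satisfies, with probability at least $1-\delta$,*

$$\mathrm{Reg}_T\le\widetilde O\big(dAKH^2\sqrt T+dHAK\kappa T\big).\tag{2}$$

*Here $\widetilde O$ suppresses factors polylogarithmic in $A,d,H,K,T,B+1$, and $1/\delta$.*

**Reading the bounds.** For $\kappa=0$, bound (1) gives average regret $\alpha$ after $\widetilde O(d^2H^4AK/\alpha^2)$ episodes. Theorem C.1 shows that $\Omega(K)$ episodes are necessary when $d$, $H$, and $1/\alpha$ are polylogarithmic in $K$. Thus the dependence on $K$ is tight up to logarithms in that regime. Without a bound on $K$, the required number of episodes is exponential in $d$.

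## 4 Algorithm

Algorithm 1 builds sets $\Theta_h$ of *certified coefficients* backward through the layers. A certificate names an action and a next coefficient for every label, so each certified coefficient encodes a plan. The learner executes the plan with the largest predicted value. Appendix A fixes the parameters $W,M,m,\eta,\gamma$ and a finite lattice ball $\Gamma\subset\mathbb R^d$.

**Algorithm 1** Optimism over certified plans

1. Initialize every residual test, and set $\Lambda_h=W^{-2}I_d$ for $h\in[H]$.
2. For each episode $t=1,\dots,T$:
   1. Set $\Theta_{H+1}=\{0\}$. For $h=H,\dots,1$, compute $\Theta_h$ and store one certificate for each member.
   2. Observe $S_1$. Choose $(A_1,\theta_1)\in[A]\times\Theta_1$ maximizing $\phi_1(S_1,A_1)^\top\theta_1$.
   3. For $h=1,\dots,H$, play $A_h$ and observe $(R_h,O_h,S_{h+1})$. Let $(A_{h+1},\theta_{h+1})$ be branch $O_h$ of the certificate of $\theta_h$.
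   4. For each $h$, apply Procedure 1 to every test named in the certificate of $\theta_h$. Then update the matrices $\Lambda_h$.

Ties are broken by a fixed rule. If $\Theta_1$ is empty, the learner plays action 1 throughout the episode and makes no update.

### 4.1 Residual tests

A test of dimension $D$ stores a matrix $G$, initially $(2W)^{-2}I_D$, and a counter, initially zero. It *accepts* $w\in\mathbb R^D$ if $w^\top Gw\le1$. An update receives an accepted vector $w$, an observation $z\in\mathbb R^D$, and an indicator $\iota\in\{0,1\}$. The *residual* of the update is $\langle w,z\rangle$.

**Procedure 1** UPDATE$(w,z,\iota)$

1. Replace $G$ by
$$G^+=G+\eta\,(Gwz^\top+zw^\top G)+3\eta^2zz^\top-\gamma\iota\,Gww^\top G.\tag{3}$$
2. Add $\iota$ to the counter. If the counter reaches $m$, reinitialize the test.

The updates between two initializations form a *run*. The cross term in (3) makes the determinant respond to the signed residual. The last term offsets the fluctuations that the cross term creates.

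### 4.2 Certified coefficients

**Novelty filter.** A visited state $s\in\mathcal S_h$ is *novel* if $\phi_h(s,a)^\top\Lambda_h^{-1}\phi_h(s,a)>1$ for some $a$, using the matrix from the start of the episode. Put $\tilde\phi_h(s,\cdot)=0$ if $s$ is novel, and $\tilde\phi_h(s,\cdot)=\phi_h(s,\cdot)$ otherwise. After a novel visit, add the outer product of one violating feature to $\Lambda_h$. Define

$$\Gamma_h=\{v\in\Gamma:v^\top\Lambda_hv\le M^2\},\qquad\Gamma_{H+1}=\{0\},\qquad\tilde\phi_{H+1}=0.$$

**Certificates.** Each layer has one *base test* and one *branch test* for each $(o,a)\in[K]\times[A]$. A certificate for $\theta\in\Gamma_h$ consists of

- branches $(a_o,\theta'_o)\in[A]\times\Theta_{h+1}$ for $o\in[K]$,
- a baseline $b\in\Gamma_{h+1}$, and
- pieces $u_0,\dots,u_K\in\Gamma_h$ with $u_0+\dots+u_K=\theta$.

It names the $K+1$ tests below, and each must accept its vector $w$. The set $\Theta_h$ consists of all $\theta\in\Gamma_h$ that have a certificate. In the table, $\tilde\phi=\tilde\phi_h(S_h,A_h)$ and $\tilde\phi'(a)=\tilde\phi_{h+1}(S_{h+1},a)$.

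| Test | Vector $w$ | Observation $z$ | Indicator $\iota$ |
|---|---|---|---|
| Base | $(u_0,\,b,\,1)$ | $(\tilde\phi,\,-\tilde\phi'(1),\,-R_h)$ | $1$ |
| Branch $(o,a_o)$ | $(u_o,\,\theta'_o,\,b)$ | $(\tilde\phi,\,-\iota\tilde\phi'(a_o),\,\iota\tilde\phi'(1))$ | $\mathbf 1\{O_h=o\}$ |

Informally, $u_0$ predicts the value of always continuing with action 1, and $u_o$ predicts the gain from following the plan on branch $o$. The baseline cancels when the $K+1$ residuals are added:

$$\sum_{\text{named tests}}\langle w,z\rangle=\tilde\phi_h(S_h,A_h)^\top\theta_h-R_h-\tilde\phi_{h+1}(S_{h+1},A_{h+1})^\top\theta_{h+1}.\tag{4}$$

### 4.3 The optimal-plan variant

Under Assumption 3.2, the gain on a single branch need not be linear, so each layer has just one test. A certificate for $\theta\in\Gamma_h$ consists of branches $(a_o,\theta'_o)\in[A]\times\Theta_{h+1}$ for which this test accepts

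$$w=\big(\theta,\ (\mathbf 1\{a=a_o\}\theta'_o)_{o,a},\ 1\big).$$

The update uses $\iota=1$ and

$$z=\big(\tilde\phi,\ (-\mathbf 1\{O_h=o\}\tilde\phi'(a))_{o,a},\ -R_h\big).$$

Identity (4) continues to hold.

## 5 Analysis

We first describe the scope of the assumptions. We then bound the residuals, show that true coefficients stay certified, and combine these facts.

### 5.1 Models covered by the assumptions

**An example without a small cover.** Let $A=K=d=2$, and identify actions and labels with $\pm1$. Start from $S_1=0$. Regardless of the action, draw a fair label and move to $S_{h+1}=(S_h+O_h)/2$. The only reward is $(1+as)/2$ at layer $H$. Use $\phi_h(s,a)=(1,s)/\sqrt2$ for $h<H$ and $\phi_H(s,a)=(1,as)/\sqrt2$. Given the future labels, a plan's last action is fixed and $S_H$ is affine in the current state. Hence Assumption 3.1 holds with $\kappa=0$ and $B=2$.

The $2^{H-2}$ states of layer $H-1$ have disjoint successor sets. A Markov policy can therefore give each of them the value $1/4$ or $3/4$ independently. For any features of dimension below $2^{H-2}$, some nonzero weight vector $c$ on these states annihilates the features of action 1. Choose two policies whose values differ by $\frac12\operatorname{sign}(c)$. Their realizability implies $\frac12\|c\|_1\le2\kappa\|c\|_1$. Thus all-policy realizability with $\kappa<1/4$ requires dimension at least $2^{H-2}$.

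**POMDPs with linearly decodable beliefs.** Consider a POMDP with $n$ latent states, $K$ observations, and rewards determined by the latest action and observation. Take the history as the state and the newest observation as the label. These labels are separating.

Suppose an embedding $\psi_h(s)$ of norm at most one determines the belief as $U_h\psi_h(s)$, for an unknown matrix $U_h$. Let $\alpha^\sigma_a\in[0,H]^n$ list the values of action $a$ followed by $\sigma$ from the latent states. Then $Q_h^\sigma(s,a)=\psi_h(s)^\top U_h^\top\alpha_a^\sigma$. Assumption 3.1 holds with

$$\phi_h(s,a)=e_a\otimes\psi_h(s),\qquad B=H\sqrt{nA}\,\max_h\|U_h\|_{\rm op}.$$

The component of the embedding in $\ker U_h$ may depend arbitrarily on the history.

Algorithm 1 reads noninitial features only after the episode. It therefore also applies to a latent linear MDP with a fixed initial state, an arbitrary emission law on $[K]$, and features revealed in hindsight. The benchmark is then the best observation-based policy.

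**All-policy realizability.** For exactly all-policy realizable $K$-sparse MDPs, Lemma 5.1 of Anonymous (2027) gives sets $C_h\subseteq\mathcal S_h$, $h\ge2$, with $|C_h|\le(2d-1)K$. From every predecessor pair, the next state almost surely lies in $C_h$ or has $Q_h^\star(s,\cdot)$ constant.

**Proposition 5.1 (Labels from hashing).** *In such an MDP, put $O_h=\chi(S_{h+1})$, where $\chi$ is a measurable map to $[K']$ that is injective on each $C_h$. Then Assumption 3.2 holds with $K'$ labels, $\kappa=0$, and the same features and $B$. Moreover, $V^\star$ is the optimal value of the MDP.*

Appendix B.3 gives the proof. On a countable state space, a uniformly random $\chi$ with $K'\ge2H(dK)^2/\delta$ qualifies with probability at least $1-\delta$, by a union bound over pairs. The resulting guarantee is weaker than that of Anonymous (2027). The proposition shows that Assumption 3.2 covers both that model and the examples above.

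### 5.2 Residual bounds

The remaining statements use the parameters of Appendix A, including $\nu,Z,\beta$, and $\ell$.

**Lemma 5.2 (Novelty filter).** *Each layer has at most $\nu$ novel visits. Every update has $|\langle w,z\rangle|\le3M$. If $v\in\Gamma$ and $\sup_x|\phi_h(x)^\top v|\le4H$, then $v\in\Gamma_h$ in every episode.*

*Proof.* Each novel visit more than doubles $\det\Lambda_h$, and the total growth is at most $(1+TW^2)^d=2^\nu$. For $v\in\Gamma_h$, Cauchy–Schwarz gives $|\tilde\phi_h^\top v|\le M$. Every residual is a sum of at most three terms, each such an inner product or a reward. Finally, a vector as in the last claim has $v^\top\Lambda_hv\le1+16H^2\nu\le M^2$. □

**Lemma 5.3 (Total residual of a run).** *Every run of a $D$-dimensional test satisfies, deterministically,*

$$\sum_i\langle w_i,z_i\rangle\le\eta^{-1}\big(D\log(1+WZT)+\ell\big).\tag{5}$$

*Proof.* Consider one update with $G\succ0$. Put

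$$g=Gw,\quad\rho=w^\top Gw\le1,\quad y=\eta\langle w,z\rangle,\quad c=\eta^2z^\top G^{-1}z,\quad\gamma'=\gamma\iota\le\tfrac14.$$

Since $gg^\top\preceq G$, completing the square in (3) gives

$$G^+=G-(\gamma'+\tfrac13)gg^\top+3(\eta z+\tfrac13g)(\eta z+\tfrac13g)^\top\succ0.$$

The matrix determinant lemma, applied to the columns $g$ and $\eta z$, gives

$$\frac{\det G^+}{\det G}=\det\left(I_2+\begin{pmatrix}-\gamma'&1\\1&3\end{pmatrix}\begin{pmatrix}\rho&y\\y&c\end{pmatrix}\right)=1-\gamma'\rho+2y+3c-(1+3\gamma')(\rho c-y^2).$$

We have $0\le\rho c-y^2\le c-y^2$ and $1+3\gamma'\le3$. The ratio is therefore at least $1-\gamma'+2y+3y^2$.

Lemma 5.2 and (9) give $|y|\le1/2$. The inequality $e^u\le1+u+\frac34u^2$, valid for $u\le1$, shows that $1+2y+3y^2\ge e^{2y}$. This quadratic is also always at least $2/3$. Hence

$$\frac{\det G^+}{\det G}\ge\big(1-\tfrac32\gamma'\big)(1+2y+3y^2)\ge\exp\big(2\eta\langle w,z\rangle-2\gamma\iota\big).\tag{6}$$

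For a unit vector $v$, we have $|g^\top v|\le\|v\|_G$ and $|z^\top v|\le Z$. Thus (3) gives $\|v\|_{G^+}\le\|v\|_G+\sqrt3\eta Z$. A run has at most $T$ updates, so its determinant grows by at most $(1+WZT)^{2D}$. Multiply (6) over the run, take logarithms, and use $\gamma\sum_i\iota_i\le\gamma m\le\ell$. □

### 5.3 True coefficients remain certified

Consider a run with a filtration $(\mathcal F_i)$ such that $w_i$ is $\mathcal F_{i-1}$-measurable and $(z_i,\iota_i)$ is $\mathcal F_i$-measurable. Call a fixed vector $w^\star$ *unbiased* for the run if $\|w^\star\|_2\le W$ and there are adapted variables $\Delta_i,e_i$ satisfying, almost surely,

$$\langle w^\star,z_i\rangle=\mathbb E[\iota_i\Delta_i\mid\mathcal F_{i-1}]-\iota_i\Delta_i+e_i,\qquad|\Delta_i|\le H,\qquad\sum_i|e_i|\le\beta.\tag{7}$$

**Lemma 5.4 (Retention).** *An unbiased vector is accepted throughout the run with probability at least $1-e^{-\ell}$.*

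The noise in (7) has conditional variance at most $H^2\,\mathbb P(\iota_i=1\mid\mathcal F_{i-1})$. A branch test thus accumulates noise only in proportion to the frequency of its label. This is the source of the factor $\sqrt{AK}$ in (1).

For each linear plan $\sigma$, let $\theta^\sigma$ be a representing coefficient rounded to the nearest lattice point, with $\theta^\varnothing=0$. It has norm at most $B+1$ and approximation error at most $\varepsilon=\kappa+1/T$. Under Assumption 3.1, put $\mathcal P_h=\Sigma_h$.

**Lemma 5.5 (Certification).** *For either version of the algorithm, with probability at least $1-\delta$, we have $\theta^\sigma\in\Theta_h$ in every episode, for every $h$ and every $\sigma\in\mathcal P_h$.*

Appendices B.1 and B.2 prove these lemmas.

### 5.4 Proof of the main theorem

If $T<d^2AK$ or $\kappa>1/K$, both bounds follow from $\mathrm{Reg}_T\le HT$. Assume otherwise, and work on the event of Lemma 5.5.

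The optimistic choice gives $\phi_1(S_1,A_1)^\top\theta_1\ge V^\star(S_1)-\varepsilon$. Summing (4) over $h$ shows that an episode's residuals add up to $\tilde\phi_1(S_1,A_1)^\top\theta_1-\sum_hR_h$. At most $\nu$ initial states are novel, and for these $\tilde\phi_1^\top\theta_1=0\ge V^\star(S_1)-H$. If every layer has at most $J$ nonempty runs, Lemma 5.3 gives

$$\mathrm{Reg}_T\le\varepsilon T+H\nu+HJ\eta^{-1}\big(D\log(1+WZT)+\ell\big).\tag{8}$$

**All plans.** The base test has at most $1+T/m\le1+AK$ runs. Exactly one branch update per layer and episode has $\iota=1$, so the branch tests have at most $AK+T/m\le2AK$ runs in total. Thus $J=4AK$ suffices. Here

$$D,\ell,\nu=\widetilde O(d),\qquad\eta^{-1}=\widetilde O\big(H\sqrt{T/(AK)}+Hd+\kappa T\big).$$

Since $d\le\sqrt{T/(AK)}$, bound (8) gives (1).

**Optimal plans.** Here $J=1$, $D+\ell=\widetilde O(dAK)$, and $\eta^{-1}=\widetilde O(H\sqrt T+HdK+\kappa T)$. If $T\ge d^2K^2$, bound (8) gives (2). Otherwise $\mathrm{Reg}_T\le HT\le dKH\sqrt T$.

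Appendix B.4 proves the operation bound. □

## 6 Discussion

**Conclusion.** In a sparse MDP, policies and plans attain the same optimal values but lead to different learning problems. Linearity of an optimal policy does not suffice for learning, while linearity of the subtrees of an optimal plan does. All-policy realizability is learnable for any $K$, while all-plan realizability requires a number of episodes linear in $K$.

**Statistical gaps.** Under Assumption 3.2, our upper bound on the number of episodes is quadratic in $K$ and our lower bound is linear. Theorem C.1 concerns the first $K/4$ episodes, so it leaves open whether $K$ must enter the leading term when $T\gg K$. We do not claim optimal dependence on $d$, $A$, $H$, or $\kappa$.

**Beyond observed labels.** The algorithm needs the numbering of successors under which plans are linear. Observations supply it in a POMDP, and hashing supplies it in Proposition 5.1. Learning an unknown numbering remains open.

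## AI use statement

This paper, including its proofs, was produced by an AI system.

## A Algorithmic details

As explained in Section 5.4, the analysis may assume $T\ge d^2AK$ and $\kappa\le1/K$. Then $\varepsilon=\kappa+1/T\le2/K$. Define

$$W=(4K+2)(B+1),\qquad\Gamma=\Big\{v\in\tfrac1{T\sqrt d}\mathbb Z^d:\|v\|_2\le W/2\Big\},\qquad Z=\sqrt{A+2},$$

$$\nu=d\log_2(1+TW^2),\qquad M=5H\sqrt\nu,\qquad\beta=8\varepsilon T+12H\nu.$$

We have $|\Gamma|\le(1+WT\sqrt d)^d$, and every observation satisfies $\|z\|_2\le Z$. The remaining quantities depend on the version.

| Version | Dimension bound $D$ | Counter limit $m$ | Confidence parameter $\ell$ |
|---|---|---|---|
| All plans | $3d$ | $\lceil T/(AK)\rceil$ | $\log\big(H(AK+1)T\lvert\Gamma\rvert^3/\delta\big)$ |
| Optimal plans | $d(AK+1)+1$ | $T$ | $\log\big(HTA^K\lvert\Gamma\rvert^{K+1}/\delta\big)$ |

Finally, set

$$\eta=\frac1{64\,(H\sqrt m+H\ell+\beta+M)},\qquad\gamma=96\,\ell\,\eta^2H^2.\tag{9}$$

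Since $\ell\ge1$, these choices give $\gamma\le1/4$ and $\gamma m\le\ell$.

## B Proofs

### B.1 Proof of the retention lemma

Let $G_i$ be the matrix before update $i$, and write $\mathbb E_i$ for expectation given $\mathcal F_{i-1}$. Put

$$q_i=w^{\star\top}G_iw^\star,\qquad\alpha_i=w_i^\top G_iw^\star,\qquad\xi_i=\mathbb E_i[\iota_i\Delta_i]-\iota_i\Delta_i,\qquad p_i=\mathbb E_i\iota_i.$$

Then $q_1\le1/4$, $|\xi_i|\le2H$, and $\mathbb E_i\xi_i^2\le p_iH^2$. Because $w_i$ is accepted, $|\alpha_i|\le\sqrt{q_i}$.

*Step 1. The increment.* Put $\tau=\eta H$ and define

$$k_i=\gamma\alpha_i^2+14\tau^2,\qquad X_i=2\eta\alpha_i\xi_i+6\eta^2\xi_i^2-\iota_ik_i.$$

Equations (3) and (7) give

$$\begin{aligned}q_{i+1}-q_i&=2\eta\alpha_i(\xi_i+e_i)+3\eta^2(\xi_i+e_i)^2-\gamma\iota_i\alpha_i^2\\&\le X_i+14\tau^2\iota_i+2\eta|e_i|+6\eta^2e_i^2.\end{aligned}\tag{10}$$

*Step 2. An exponential supermartingale.* Put $\lambda=4\ell$. By (9), $\tau\le1/64$, $\lambda\tau\le1/16$, and $\gamma=24\lambda\tau^2$. Suppose $q_i\le1$, so that $|\alpha_i|\le1$. Then $\lambda X_i\le\lambda(4\tau+24\tau^2)\le1$, and

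$$\mathbb E_iX_i\le p_i(6\tau^2-k_i),\qquad\mathbb E_iX_i^2\le3p_i(4\tau^2\alpha_i^2+144\tau^4+k_i^2).$$

Consequently,

$$\mathbb E_iX_i+\lambda\mathbb E_iX_i^2\le p_i\big(6\tau^2+432\lambda\tau^4+12\lambda\tau^2\alpha_i^2+3\lambda k_i^2-k_i\big).$$

Since $432\lambda\tau^2\le1$, the first three terms sum to at most $7\tau^2+\gamma\alpha_i^2/2=k_i/2$. Also $3\lambda k_i\le72\lambda^2\tau^2+42\lambda\tau^2\le1/2$. The right side is therefore nonpositive. Using $e^u\le1+u+u^2$ for $u\le1$, we obtain $\mathbb E_ie^{\lambda X_i}\le1$.

Let $\bar X_i=X_i\mathbf 1\{q_1,\dots,q_i\le1\}$. The indicator is predictable, so $\exp(\lambda\sum_{i\le n}\bar X_i)$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-e^{-\ell}$, we have $\sum_{i\le n}\bar X_i\le1/4$ for all $n$.

*Step 3. Induction.* On this event, suppose $q_1,\dots,q_n\le1$. Summing (10) gives

$$q_{n+1}\le\tfrac14+\tfrac14+14\tau^2m+2\eta\beta+6\eta^2\beta^2<1,$$

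because $\tau\sqrt m\le1/64$ and $\eta\beta\le1/64$. This proves Lemma 5.4. □

### B.2 Proof of the certification lemma

*Step 1. Filtrations.* Fix a layer $h$, one of its tests, and a run number $r\le T$. Index updates by episodes. Let $\mathcal F_{t-1}$ be the history through the choice of $A_h$ in episode $t$, and let $\mathcal F_T$ be the complete history. Whether episode $t$ updates this run, and with which vector, is $\mathcal F_{t-1}$-measurable. In all other episodes set $w,z,\iota,\Delta,e$ to zero, which leaves $G$ unchanged. This places each run in the setting of Lemma 5.4.

*Step 2. True certificates under Assumption 3.1.* Let $\mathbf 1_h\in\Sigma_h$ be the plan that always plays action 1. Fix $\sigma=((a_o,\sigma_o))_o\in\Sigma_h$. Let $\sigma[o]$ agree with $\sigma$ on branch $o$ and with $\mathbf 1_h$ on the other branches. Define

$$\Delta^o=Q_{h+1}^{\sigma_o}(S_{h+1},a_o)-Q_{h+1}^{\mathbf 1_{h+1}}(S_{h+1},1),\qquad g_o(x)=\mathbb E\big[\mathbf 1\{O_h=o\}\Delta^o\mid x\big].$$

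The recursion for plan values gives

$$Q_h^{\sigma[o]}-Q_h^{\mathbf 1_h}=g_o,\qquad Q_h^\sigma-Q_h^{\mathbf 1_h}=\sum_{o=1}^Kg_o.\tag{11}$$

Take branches $(a_o,\theta^{\sigma_o})$ and

$$b=\theta^{\mathbf 1_{h+1}},\qquad u_o=\theta^{\sigma[o]}-\theta^{\mathbf 1_h},\qquad u_0=\theta^\sigma-\sum_{o=1}^Ku_o.$$

These are lattice points of norm at most $(2K+1)(B+1)=W/2$. By (11), uniformly in $x$,

$$|\phi_h(x)^\top u_o-g_o(x)|\le2\varepsilon,\qquad|\phi_h(x)^\top u_0-Q_h^{\mathbf 1_h}(x)|\le(2K+1)\varepsilon\le6.\tag{12}$$

Each of $\theta^\sigma,u_0,\dots,u_K,b$ thus has predictions bounded by $H+6\le4H$ in absolute value. By Lemma 5.2, each lies in the required set $\Gamma_h$ or $\Gamma_{h+1}$. The resulting test vectors have norm at most $W$.

We verify (7) first with unfiltered features.

- For branch test $(o,a_o)$, take $\Delta=\Delta^o$. The Markov property gives $\mathbb E[\iota\Delta\mid\mathcal F_{t-1}]=g_o(S_h,A_h)$. Each update has $|e|\le4\varepsilon$, for a total of at most $4\varepsilon T$.
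- For the base test, take $\Delta=R_h+Q_{h+1}^{\mathbf 1_{h+1}}(S_{h+1},1)$, whose conditional mean is $Q_h^{\mathbf 1_h}(S_h,A_h)$. Each update has $|e|\le(2K+2)\varepsilon$. A run has at most $m\le2T/(AK)$ updates, so the total is at most $8\varepsilon T$.

Filtering changes these inner products by at most $4H$ when $S_h$ is novel and by at most $8H$ when $S_{h+1}$ is novel. It adds at most $12H\nu$ to the total error. Hence all these test vectors are unbiased for every run of their tests, whichever plans the learner executes.

*Step 3. True certificates under Assumption 3.2.* For $\sigma\in\mathcal P_h$, take branches $(a_o,\theta^{\sigma_o})$ and

$$\Delta=R_h+Q_{h+1}^{\sigma_{O_h}}(S_{h+1},a_{O_h}).$$

Its conditional mean is $Q_h^\sigma(S_h,A_h)$. The test vector has norm at most $W$ and satisfies (7) with total error at most $2\varepsilon T+8H\nu\le\beta$. Lemma 5.2 again gives $\theta^\sigma\in\Gamma_h$.

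*Step 4. Union bound.* For each test, the number of distinct vectors constructed above is at most $|\Gamma|^3$ in Step 2 and $A^K|\Gamma|^{K+1}$ in Step 3. Apply Lemma 5.4 to every layer, test, run number, and distinct vector. By the choice of $\ell$, all are always accepted with probability at least $1-\delta$. On this event, backward induction from $\theta^\varnothing=0\in\Theta_{H+1}$ proves Lemma 5.5. □

### B.3 Proof of the hashing proposition

Let $\pi^\star$ be an optimal deterministic Markov policy. For $h\ge2$, put $c_h(o)=\pi_h^\star(s)$ if some $s\in C_h$ has $\chi(s)=o$, and put $c_h(o)=1$ otherwise. Injectivity makes this well defined. Also put $c_{H+1}\equiv1$.

The Markov policy $\pi_h(s)=c_h(\chi(s))$ agrees with $\pi^\star$ on $C_h$. At almost every other successor, all actions are optimal. Backward induction gives $Q_h^\pi=Q_h^\star$ for all $h$.

Define $\sigma^{H+1}=\varnothing$ and $\sigma^h=((c_{h+1}(o),\sigma^{h+1}))_o$. From every pair at layer $h$, the plan $\sigma^h$ takes the same actions as $\pi$. Hence $Q_h^{\sigma^h}=Q_h^\star$, which is linear. The sets $\mathcal P_h=\{\sigma^h\}$ prove Proposition 5.1. □

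### B.4 Computation of the main algorithm

Fix a layer and a baseline $b\in\Gamma_{h+1}$. By enumeration, compute the set $\mathcal U_0$ of pieces in $\Gamma_h$ accepted by the base test. For each $o$, compute the set $\mathcal U_o$ of pieces in $\Gamma_h$ accepted together with some branch in $[A]\times\Theta_{h+1}$. This takes $O(AK|\Gamma|^2)$ quadratic-form evaluations.

The coefficients certified with baseline $b$ form the set $\Gamma_h\cap(\mathcal U_0+\dots+\mathcal U_K)$. Compute this sum one term at a time, retaining one decomposition for each partial sum. All partial sums are lattice points of norm at most $(K+1)W/2$, so there are $(dK(B+2)T)^{O(d)}$ of them. Repeating over baselines, layers, and episodes gives the operation bound in Theorem 3.3.

## C Lower bounds

### C.1 An information-theoretic lower bound

**Theorem C.1 (The cost of branching).** *There is a universal constant $K_0$ with the following property. Let $K\ge K_0$ and $n=2\lceil2\log_2K\rceil$. For every $T$ and every possibly randomized learner, there is an MDP with separating labels and a fixed initial state that satisfies Assumption 3.1 with*

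$$A=2,\quad d=n+1,\quad H=n+2,\quad B=2,\quad\kappa=0,$$

*and for which*

$$\mathbb E\,\mathrm{Reg}_T\ge\frac{\min\{T,\lfloor K/4\rfloor\}}{8n^{3/2}}.$$

We hide a direction in a distribution whose other projections look uninformative, as in the statistical-query constructions of Diakonikolas et al. (2017). Let $\mu$ be the uniform law on $\{\pm1\}^n$, and put $\omega=2^{-n/2}$. For $v\in\{\pm1\}^n$, define

$$f_v(g)=\frac{1-\cos(\pi\langle g,v\rangle/4)}{1-\omega}.$$

**Lemma C.2 (A hidden direction).** *For even $n\ge8$, each $f_v$ is a probability density with respect to $\mu$. For uniform $v$, we have $\mathbb E_vf_v(g)=1$ for every $g$, and every $F:\{\pm1\}^n\to\mathbb R$ satisfies*

$$\mathbb E_v\big(\mathbb E_\mu[(f_v-1)F]\big)^2\le4\omega^2\,\mathbb E_\mu F^2.\tag{13}$$

*Moreover, for every $v$,*

$$\mathbb E_{g\sim\mu}\big[(f_v(g)-1)\,|\langle g,v\rangle|\big]\ge\frac1{2\sqrt n}.\tag{14}$$

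*Proof.* For $S\subseteq[n]$, independence of the coordinates gives

$$\mathbb E_\mu\Big[e^{\mathrm i\pi\langle g,v\rangle/4}\prod_{j\in S}g_j\Big]=\omega\,\mathrm i^{|S|}\prod_{j\in S}v_j.$$

Taking real parts shows that $f_v$ has mean one. For $S\ne\varnothing$, its Fourier coefficient is $c_S\prod_{j\in S}v_j$, where $c_S$ does not depend on $v$ and $|c_S|\le2\omega$. Orthogonality in $v$ and Parseval's identity give (13) and $\mathbb E_vf_v=1$.

For (14), let $X=\langle g,v\rangle/2$ with $g\sim\mu$. This integer-valued variable has characteristic function $\varphi(t)=\cos^n(t/2)$. Put

$$\begin{aligned}N(t)&=\tfrac12\varphi(\tfrac\pi2+t)+\tfrac12\varphi(\tfrac\pi2-t)-\varphi(\tfrac\pi2)\\&=\tfrac12\Big(\frac{1-\sin t}2\Big)^{n/2}+\tfrac12\Big(\frac{1+\sin t}2\Big)^{n/2}-\omega.\end{aligned}$$

Convexity gives $N\ge0$. For integers $k$, Fejér's identity states that $|k|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos kt}{1-\cos t}\,dt$. Therefore

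$$-\mathbb E\big[|X|\cos(\pi X/2)\big]=\frac1{2\pi}\int_{-\pi}^\pi\frac{N(t)}{1-\cos t}\,dt\ge\frac1{4\pi}\int_{-\pi}^\pi N(t)\,dt=\frac{\mathbb P(X=0)-\omega}2.$$

The left side of (14) equals $2\big(\omega\,\mathbb E|X|-\mathbb E[|X|\cos(\pi X/2)]\big)/(1-\omega)$. It is at least $\mathbb P(X=0)-\omega\ge(2n)^{-1/2}-\omega\ge1/(2\sqrt n)$. □

*Proof of Theorem C.1.* Expected regret is nonnegative in each episode, so we may assume $T\le K/4$.

*Step 1. The instances.* An instance is specified by $g_1,\dots,g_K\in\{\pm1\}^n$. Identify actions with signs.

- In layers $1,\dots,n$, the learner writes a string $y\in\{\pm1\}^n$, one sign at a time. The state is the current prefix, and the label is always 1.
- In layer $n+1$, the action has no effect. A uniform label $o\in[K]$ is drawn, and the next state is the number $\zeta=\langle g_o,y\rangle/n$.
- In layer $n+2$, action $a$ pays $(1+a\zeta)/2$. All other rewards are zero.

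For $h\le n+1$, let $\bar y\in\{-1,0,1\}^n$ be the prefix after the current action, padded with zeros. Use $\phi_h=(1,\bar y/\sqrt n)/\sqrt2$ and $\phi_{n+2}=(1,a\zeta,0,\dots,0)/\sqrt2$. These features do not depend on the instance.

A plan at a layer $h\le n+1$ fixes the remaining signs and one last action $a_o$ for each label. Its value is

$$\frac12+\frac1{2nK}\sum_oa_o\langle g_o,y\rangle.$$

This is affine in $\bar y$, with intercept in $[0,1]$ and slope of norm at most $1/(2\sqrt n)$. The last-layer reward is also linear. Thus Assumption 3.1 holds with $B=2$.

Put $\Psi(y)=K^{-1}\sum_o|\langle g_o,y\rangle|$. The best expected return after writing $y$ is $\frac12+\Psi(y)/(2n)$. If $y_t$ is the string written in episode $t$, then for any string $v$,

$$\mathbb E\,\mathrm{Reg}_T\ge\frac1{2n}\sum_{t=1}^T\mathbb E[\Psi(v)-\Psi(y_t)].\tag{15}$$

*Step 2. Indistinguishability.* Under $\mathbb P$, draw $v$ uniformly and then draw the $g_o$ independently with density $f_v$. Under $\mathbb P_0$, draw $v$ and all $g_o$ independently and uniformly. The transcript consists of the learner's random seed and $(y_t,o_t,\zeta_t)_{t\le T}$. Define

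$$\mathcal D_o=\{g:\langle g,y_t\rangle=n\zeta_t\text{ whenever }o_t=o\},\qquad L_o=\frac{\mathbb E_\mu[f_v\mathbf 1_{\mathcal D_o}]}{\mu(\mathcal D_o)}.$$

The likelihood ratio of the pair ($v$, transcript) is $\prod_oL_o$. The total variation distance between its two laws thus satisfies

$$\mathrm{TV}=\mathbb E_0\Big(1-\prod_oL_o\Big)_+\le\sum_o\mathbb E_0|L_o-1|.$$

Under $\mathbb P_0$, the transcript is independent of $v$. Applying (13) with $F=\mathbf 1_{\mathcal D_o}/\mu(\mathcal D_o)$ gives

$$\mathbb E_0(L_o-1)^2\le4\omega^2\,\mathbb E_0[1/\mu(\mathcal D_o)].$$

Condition on the seed, all labels, and the vectors $g_{o'}$ for $o'\ne o$. The transcript is then a function of $g_o$, and its level sets are exactly the possible sets $\mathcal D_o$. The conditional mean of $1/\mu(\mathcal D_o)$ equals the number of these sets. If label $o$ occurs $N_o$ times, this number is at most $(n+1)^{N_o}$, since each occurrence has at most $n+1$ possible outcomes. As $N_o$ is binomial,

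$$\mathbb E_0(n+1)^{N_o}=(1+n/K)^T\le e^{n/4}.$$

Using Cauchy–Schwarz and $K\le2^{n/4}$, we obtain

$$\mathrm{TV}\le2K\,2^{-n/2}e^{n/8}\le2(0.96)^n.\tag{16}$$

*Step 3. Regret.* Put $\psi_v(y)=\mathbb E_{g\sim\mu}[f_v(g)|\langle g,y\rangle|]$ and $\psi_0=\mathbb E_{g\sim\mu}|\langle g,y\rangle|$. The latter does not depend on $y$. By (14),

$$\mathbb E\Psi(v)\ge\psi_0+\frac1{2\sqrt n}.$$

Given $v$, each $\Psi(y)$ is an average of $K$ independent variables in $[0,n]$ with mean $\psi_v(y)$. Hoeffding's maximal inequality over the $2^n$ strings gives

$$\mathbb E\max_y\big(\Psi(y)-\psi_v(y)\big)\le\frac{n^{3/2}}{\sqrt K}.$$

Under $\mathbb P_0$, the string $y_t$ is independent of $v$, so $\mathbb E_vf_v=1$ gives $\mathbb E_0\psi_v(y_t)=\psi_0$. With (16), this yields

$$\mathbb E\Psi(y_t)\le\psi_0+2n(0.96)^n+\frac{n^{3/2}}{\sqrt K}\le\psi_0+\frac1{4\sqrt n}$$

for $K\ge K_0$. By (15), the expected regret under the prior is at least $T/(8n^{3/2})$. Some instance attains this average. □

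These instances are belief MDPs. A hidden index $j\in[n]$ is drawn uniformly, and the latent state records $y_j$. On label $o$, the latent state becomes the bit $g_{o,j}y_j$, which the last action tries to guess. Its posterior mean is $\zeta$, and the outcome of the guess can be simulated from $\zeta$. Theorem C.1 therefore applies to POMDPs with $O(\log K)$ latent states per layer whose exact beliefs are revealed.

### C.2 A computational lower bound

The following adapts the hardness of unobservable control (Papadimitriou & Tsitsiklis, 1987).

**Proposition C.3.** *Unless NP = RP, no randomized polynomial-time Turing machine has expected regret $\mathrm{poly}(d,H,B)\,T^{1-c}$ under Assumption 3.1 for a constant $c>0$. This holds even when $K=1$, $A=2$, and $\kappa=0$.*

*Proof.* Take a 3-CNF formula with $H$ variables and $q$ clauses. The action at layer $h$ sets variable $h$, and the state is the set of clauses not yet satisfied. The only reward, paid at layer $H$, is the fraction of clauses satisfied. Let $\xi\in\{0,1\}^q$ indicate the clauses still unsatisfied after the current action, and use $\phi=(1,\xi)/(q+1)$.

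A plan assigns the remaining variables. If $\xi'$ indicates the clauses that those assignments do not satisfy, the plan's value is $1-\xi^\top\xi'/q$. Thus Assumption 3.1 holds with $d=q+1$ and $B=2(q+1)$.

If the formula is satisfiable, every episode that fails to satisfy it has regret at least $1/q$. For polynomially large $T$, the assumed regret bound is below $T/(2q)$. Markov's inequality then shows that the learner plays a satisfying assignment with probability at least $1/2$. □
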